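\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\mathcal E}
\newcommand{\Dmin}{\underline D}

\title{Near-Ideal Formulations for Mixed Logit Pricing\\ by Coordinating Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pricing over finite price ladders under the finite-mixture logit (FML) model is NP-hard, and the known ideal linear programming (LP) formulation is exponential in the number of products. We show that the hierarchy leading to that formulation can overstate profit by a factor close to two for a linear number of levels, even with two segments. We then show that adding products of no-purchase probabilities to the hierarchy removes the dependence on the number of products. On every instance, level $\tau$ of the new hierarchy is within average $\ell_1$ distance $O(\kappa\tau^{-1/25})$ of the convex hull of the choice probabilities. Here $\kappa$ is an effective number of segments. It never exceeds the actual number, and it stays bounded for broad models with arbitrarily many segments. The hidden constant is absolute, and the LP needs no variable bounds, discretized denominators, or knowledge of $\kappa$. We obtain a randomized polynomial-time approximation scheme, with LP certificates, whenever $\kappa$ and the ratio of margins are bounded. Price sensitivities may vary across both products and segments. The rounding algorithm simulates purchases from the LP solution and inverts the resulting market shares.
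\end{abstract}

\noindent\textbf{Keywords:} pricing optimization, mixed logit model, convexification, fractional programming, LP hierarchies

\section{Introduction}
A firm that serves several customer segments must usually post one price list for all of them. Under the FML model, each segment alone is easy to price, because its profit is a single ratio of linear functions. The difficulty lies in making the segments agree.

\citet{ZHT} enforce this agreement through a hierarchy of LP relaxations. At level $\tau$, all segments must use the same joint distribution for the prices of any $\tau$ products. The last level is ideal, meaning that it describes the convex hull, but its size is exponential in the number of products. Applications have hundreds of products. It is therefore important to know whether a bounded amount of coordination can give a nearly ideal formulation, however many products there are.

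We show that it can, provided that one also coordinates customers. Our relaxation describes the joint purchases of any panel of $\tau$ customers who face the same prices. The panel size needed for a given accuracy depends only on how many kinds of customers can be told apart by a purchase.

\subsection{Literature Review}
The FML profit is concave neither in prices \citep{HM} nor in market shares \citep{LWMK}. \citet{GB} give an approximation scheme for continuous prices, and \citet{PM} add price constraints. Both schemes require segment-independent price sensitivities and take time exponential in the number of segments. \citet{ML} and \citet{ZHT} allow general sensitivities and develop exact methods without polynomial running-time bounds. For the related assortment problem, dynamic programming gives fully polynomial schemes when the number of segments is fixed \citep{MS,DGZ}. When that number is part of the input, constant-factor approximation is NP-hard \citep{DGZ}.

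Convexifications of sums of ratios build on \citet{CC}. The hierarchies of \citet{BHL}, \citet{HLT} and \citet{ZHT} keep one block of variables for each ratio and match moments between the blocks. Each variable thus involves at most one denominator. Our hierarchy applies the reformulation-linearization technique (RLT) of \citet{SA} to the reciprocals of the denominators as well.

Rounding by conditioning is well established for dense constraint satisfaction \citep{FK,BRS}. There the objective is a sum of bounded terms, each involving a few variables. A logit ratio involves all the variables, and its denominator can range over many orders of magnitude that a few purchases do not reveal. We handle this with the market-share inversion of \citet{Berry}. Our parameter $\kappa$ is a total sensitivity in the sense of \citet{LS}, maximized over column weights.

\subsection{Contributions}
Let $n$, $m$ and $d$ denote the numbers of products, segments and price levels per product.
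\begin{enumerate}
\item We give an explicit LP of size $(mnd)^{O(\tau)}$ whose distance from the convex hull is $O(\kappa\tau^{-1/25})$, where $\kappa\le m$ (Theorem~\ref{thm:hull}). To our knowledge, this is the first convergence bound for an RLT hierarchy for sums of ratios that depends on neither the number of variables nor the coefficients.
\item We round its solution to prices with a relative profit guarantee (Theorem~\ref{thm:profit}). For bounded $\kappa$ and bounded margin ratio, the running time is polynomial in $n$, $d$ and $m$ jointly.
\item We show that products of denominators are essential. Without them, the gap can remain close to two for $\Omega(n)$ levels when $m=d=2$ (Theorem~\ref{thm:gap}).
\end{enumerate}
The results are theoretical. We have not optimized the exponent $25$, and for fixed $m$ dynamic programming is the faster algorithm.

\section{Price Optimization under FML}
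Product $j\in[n]$ has cost $\chi_j$ and admissible prices $\chi_j<p_{j1}<\dots<p_{jd_j}$, where $d_j\le d$. An \emph{option} is a pair $o=(j,\ell)$, and $O$ is the set of options. We call $\bar\jmath=(j,d_j)$ the \emph{top option} of product $j$. Segment $c\in[m]$ has weight $\omega_c>0$. The margin and the attraction values of option $o=(j,\ell)$ are
\[
r_o=p_{j\ell}-\chi_j,\qquad v_{co}=\exp(a_{cj}-b_{cj}p_{j\ell}),\qquad b_{cj}>0 .
\]
We use only that $v_{co}$ is positive and nonincreasing in price. In statements about running time, $v$, $r$ and $\omega$ are rational inputs.

For a price vector $x$, let $\lambda_o(x)\in\{0,1\}$ indicate that option $o$ is selected. The outside option $0$ has $v_{c0}=\lambda_0=1$, and $O_0=O\cup\{0\}$. The pricing problem is
\[
\Pi^*=\max_x\Pi(x),\qquad
\Pi(x)=\sum_c\omega_c\sum_{o\in O}r_o\frac{v_{co}\lambda_o(x)}{D_c(x)},\qquad
D_c=\sum_{o\in O_0}v_{co}\lambda_o .
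\]
There are no joint constraints on prices. We write $\Dmin_c=1+\sum_jv_{c\bar\jmath}$ for the least value of $D_c$.

For a positive matrix $A$ with one row per segment, define
\[
\kappa(A)=\sup_{\xi\ge0,\ \xi\ne0}\ \sum_o\max_c\frac{A_{co}\xi_o}{\sum_{o'}A_{co'}\xi_{o'}} .
\]
The \emph{effective number of segments} is $\kappa=\kappa(v)$, with columns indexed by $O_0$. The sum above equals one when all segments choose alike. It approaches $m$ when their choices are nearly disjoint.

\begin{proposition}\label{prop:kappa}
Let $A$ be a positive matrix with $m$ rows.
\begin{enumerate}
\item[(a)] $1\le\kappa(A)\le\operatorname{rank}(A)\le m$.
\item[(b)] Positive scaling of rows preserves $\kappa$. Replacing the columns by any family of nonzero nonnegative combinations of them does not increase $\kappa$.
\item[(c)] If $A\le A'\le\gamma A$ entrywise, then $\kappa(A')\le\gamma\kappa(A)$.
\item[(d)] $\kappa$ is subadditive over partitions of the rows and over partitions of the columns.
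\end{enumerate}
\end{proposition}

\begin{example}\label{ex}
Proposition~\ref{prop:kappa} gives the following bounds for all $m$, $n$ and $d$.

Suppose that $|a_{cj}-a_j|\le\sigma$ for arbitrary numbers $a_j$, that $b_{cj}\in[\underline b,\overline b]$, and that prices lie in $[0,P]$. Then $\kappa\le\exp(2\sigma+(\overline b-\underline b)P)$. If also $b_{cj}=b_c$, grouping segments by sensitivity gives $\kappa\le(1+(\overline b-\underline b)P)e^{2\sigma+1}$.

Heterogeneity need not be bounded. Suppose that there are $K$ customer classes, each with arbitrary intercepts and sensitivities, and $B$ brands. Let a segment's utility be that of its class, plus an arbitrary segment-specific taste for each brand, plus an option-specific term in $[-\sigma,\sigma]$. Then $\kappa\le1+KBe^{2\sigma}$.
\end{example}

\section{Solution Approach}
Section~\ref{sec:lp} presents the hierarchy and Section~\ref{sec:props} states its guarantees. Section~\ref{sec:compare} compares it with price coordination.

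\subsection{An LP hierarchy: from single customers to panels}\label{sec:lp}
Let $\rho_c=1/D_c$ be the no-purchase probability of segment $c$. For a multiset $C$ of segments and a set $S\subseteq O$, each of size at most $\tau$, let $W_{C,S}$ represent $\prod_{c\in C}\rho_c\prod_{o\in S}\lambda_o$. We set $W_{C,S}=0$ if $S$ contains two options of one product. We abbreviate $W_{c,o}=W_{\{c\},\{o\}}$ and $W_{c,0}=W_{\{c\},\emptyset}$. Level $\tau$ is
\begin{equation}\label{lp}\tag{\textsc{Panel}}
\begin{aligned}
U_\tau=\max\quad&\sum_c\omega_c\sum_{o\in O}r_ov_{co}W_{c,o}\\
\text{s.t.}\quad&\sum_{\ell}W_{C,S\cup\{(j,\ell)\}}=W_{C,S}&&\text{for }j\in[n],\ |S|<\tau,\\
&W_{C+c,S}+\sum_{o\in O}v_{co}W_{C+c,S\cup\{o\}}=W_{C,S}&&\text{for }c\in[m],\ |C|,|S|<\tau,\\
&W\ge0,\qquad W_{\emptyset,\emptyset}=1 .
\end{aligned}
\end{equation}
The equations linearize multiples of $\sum_\ell\lambda_{(j,\ell)}=1$ and $\rho_cD_c=1$. Every price vector gives a feasible point, so $U_\tau\ge\Pi^*$. There are at most $(m+1)^\tau(nd+1)^\tau$ variables.

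\subsection{Theoretical Properties}\label{sec:props}
Throughout, $O(\cdot)$ hides only absolute constants. An ideal formulation contains exactly the choice probabilities generated by random price vectors. The first theorem shows that \eqref{lp} contains little else.

\begin{theorem}\label{thm:hull}
Let $W$ be feasible at level $\tau$, and let $\mu$ be any probability distribution on the segments. There is a random price vector $X$ such that
\[
\sum_c\mu_c\sum_{o\in O_0}\left|\E\frac{v_{co}\lambda_o(X)}{D_c(X)}-v_{co}W_{c,o}\right|=O\bigl(\kappa\,\tau^{-1/25}\bigr).
\]
\end{theorem}

Profit may come from rare segments or rare purchases, which this distance does not control. The next theorem accounts for both. Let $\Lambda=1+\lfloor\log_2(r_{\max}/r_{\min})\rfloor$, where $r_{\max}$ and $r_{\min}$ are the largest and smallest margins.

\begin{theorem}\label{thm:profit}
From an optimal solution of \eqref{lp}, one can sample in polynomial time a price vector $X$ with
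\[
U_\tau-\E\,\Pi(X)=O\bigl(\min\{m^2,\ \kappa\Lambda^3\}\,\tau^{-1/25}\bigr)\,\Pi^* .
\]
In particular, some level $\tau=O\bigl((\min\{m^2,\kappa\Lambda^3\}/\varepsilon)^{25}\bigr)$ gives $U_\tau\le(1+\varepsilon)\Pi^*$ and $\E\,\Pi(X)\ge(1-\varepsilon)\Pi^*$.
\end{theorem}

With bounded $\Lambda$, each model of Example~\ref{ex} therefore has a randomized polynomial-time approximation scheme. The classes and brands need not be known.

\begin{remark}
Some polynomial dependence on $m$ is needed in general. Assortment optimization embeds in our model by giving each product a top option of negligible attraction, and it is NP-hard to approximate within any constant \citep{DGZ}. A constant gap at level $m^{o(1)}$ would thus give subexponential algorithms for all of NP.
\end{remark}

\subsection{Comparison with price coordination}\label{sec:compare}
In one-hot coordinates, level $\tau$ of \citet[Theorem~4]{ZHT} is the part of level $\tau+1$ of \eqref{lp} that uses only the variables with $|C|=1$ and the linking variables $W_{\emptyset,S}$ with $|S|\le\tau$. Its value $R^*_\tau$ is therefore at least $U_{\tau+1}$. No analogue of Theorem~\ref{thm:profit} holds for it.

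\begin{theorem}\label{thm:gap}
For every $\theta\in(0,1/4]$ and every $n$, there is an instance with $n$ products, two segments and two price levels such that $R^*_\tau\ge(2-O(\theta))\,\Pi^*$ whenever $\tau+1\le\theta n$.
\end{theorem}

\section{Recovering Prices via Simulated Purchases}
We prove a weighted statement that implies Theorems~\ref{thm:hull} and~\ref{thm:profit}. Fix numbers $e_{cj}\ge0$ with $\sum_je_{cj}\le\Dmin_c$. Define $g_{c0}=\Dmin_c$, and $g_{co}=v_{co}+e_{cj}$ for each option $o$ of product $j$.

\begin{proposition}\label{prop:main}
For every $W$ feasible at level $\tau$ and every distribution $\mu$ on the segments, the algorithm of Section~\ref{sec:alg} runs in polynomial time and returns $X$ with
\[
\sum_c\mu_c\sum_{o\in O_0}g_{co}\left|\E\frac{\lambda_o(X)}{D_c(X)}-W_{c,o}\right|=O\bigl(\kappa(g)\,\tau^{-1/25}\bigr).
\]
\end{proposition}

\subsection{Simulating purchases}
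We first move some attraction between the products and the outside option. For an option $o$ of product $j$, let
\[
u_{co}=v_{co}-\tfrac12v_{c\bar\jmath}+\tfrac14e_{cj},\qquad
u_{c0}=1+\sum_j\bigl(\tfrac12v_{c\bar\jmath}-\tfrac14e_{cj}\bigr).
\]
Since each product has one price, $D_c=\sum_{o\in O_0}u_{co}\lambda_o$. Moreover,
\begin{equation}\label{eq:u}
\tfrac14g\le u\le g,\qquad u_{c\bar\jmath}\le u_{c,(j,\ell)},\qquad\sum_ju_{c\bar\jmath}\le\tfrac34\Dmin_c\le3u_{c0}.
\end{equation}

View $W$ as a linear functional $\pE$ on polynomials of degree at most $\tau$ in $\lambda$ and at most $\tau$ in $\rho$, with $\lambda_o^2=\lambda_o$. It is nonnegative on polynomials with nonnegative coefficients. Within these degree limits, it respects the identities $\sum_\ell\lambda_{(j,\ell)}=1$ and $\rho_cD_c=1$.

The polynomials $\pi_{co}=u_{co}\lambda_o\rho_c$ sum to one over $o\in O_0$. Hence, for segments $c_1,\dots,c_t$ with $t\le\tau$,
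\begin{equation}\label{eq:law}
\Pr(o_1,\dots,o_t\mid c_1,\dots,c_t)=\pE\Bigl[\prod_{i}\pi_{c_io_i}\Bigr]
\end{equation}
is a probability distribution. We call the $o_i$ \emph{purchases}. The law of any subset of them depends only on the segments of their own buyers. \emph{Random purchases} are purchases whose segments are drawn independently from $\mu$. They are exchangeable.

To \emph{condition} on observed segments and purchases, replace $\pE[f]$ by $\pE[f\prod_i\pi_{c_io_i}]/\pE[\prod_i\pi_{c_io_i}]$. The result is feasible at level $\tau-t$ and treats each $\lambda_{o_i}$ as $1$. The conditioned functionals average to $\pE$. Outcomes of probability zero contribute nothing, because the constraints imply that multiplying a monomial by a variable cannot increase its value.

\subsection{The rounding algorithm}\label{sec:alg}
Let $L=\lfloor(\tau/4)^{1/25}\rfloor$, $t=L^{25}$ and $\delta=L^{-2}$. We assume that $L$ exceeds a large absolute constant. Otherwise any price vector satisfies Proposition~\ref{prop:main}, whose left side is at most $8$ by \eqref{eq:u}.

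\begin{enumerate}
\item \emph{Fix observed prices.} Draw $t$ random purchases and condition on them. Select every option in the set $S_1\subseteq O$ of purchased options. Let $J$ consist of the options of the remaining products. Merge $0$ and $S_1$ into one option $*$, with $\lambda_*=1$ and $u_{c*}=u_{c0}+\sum_{o\in S_1}u_{co}$. Later purchases lie in $I=J\cup\{*\}$.
\item \emph{Estimate shares.} Draw $t$ more random purchases and condition on them, obtaining $\pE'$. For $o\in I$, put
\[
\bar\lambda_o=\pE'[\lambda_o],\qquad y_{co}=\pE'[\lambda_o\rho_c],\qquad q_o=\sum_c\mu_cu_{co}y_{co}.
\]
\item \emph{Invert deflated shares.} Find $\xi\in\mathbb R^I_+$ with $\xi_*=1$ such that the quantities $s_c=\sum_{o\in I}u_{co}\xi_o$ and $\hat q_o=\sum_c\mu_cu_{co}\xi_o/s_c$ satisfy
\begin{equation}\label{eq:inv}
(1-2\delta)q_o\le\hat q_o\le(1-\delta)q_o\qquad\text{for }o\in J .
\end{equation}
\item \emph{Round.} For each remaining product independently, select option $o$ with probability $\min\{\xi_o,\bar\lambda_o\}$. Give all leftover probability to the top option.
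\end{enumerate}

The weights $\xi$ nearly reproduce the aggregate shares by construction. Three things could still go wrong: $\xi$ could exceed $\bar\lambda$, individual segments could have the wrong shares, and rounding could disturb the denominators. Appendix~\ref{app:main} bounds each effect. For the first, the deflation in \eqref{eq:inv} yields a contraction showing that the LP behaves as if $D_c\ge s_c$. We never need to learn $D_c$ itself, which is why the range of the utilities does not enter. For the second, we pass purchases around cycles of customers, in the spirit of Kolmogorov's reversibility criterion \citep{Kelly}. For the third, a leave-one-out argument like that of \citet{Good} shows that unobserved options are small.

\section{Conclusions}
Multiplying no-purchase probabilities turns price coordination into a hierarchy whose accuracy depends only on the effective number of segments. Neither the size of the catalog nor the fineness of the segmentation is, by itself, an obstacle to certified near-optimal pricing. We leave open the true rate of convergence, the treatment of joint price constraints, and the computational value of cuts from small panels.

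\begin{thebibliography}{99}\small
\bibitem[Barak et al.(2011)]{BRS} B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem[Berbeglia and Joret(2020)]{BJ} G. Berbeglia, G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. \emph{Algorithmica} 82, 2020.
\bibitem[Berry(1994)]{Berry} S. Berry. Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics} 25, 1994.
\bibitem[Boucheron et al.(2005)]{BBL} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 2005.
\bibitem[Bugarin et al.(2016)]{BHL} F. Bugarin, D. Henrion, J.-B. Lasserre. Minimizing the sum of many rational functions. \emph{Mathematical Programming Computation} 8, 2016.
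\bibitem[Charnes and Cooper(1962)]{CC} A. Charnes, W. Cooper. Programming with linear fractional functionals. \emph{Naval Research Logistics Quarterly} 9, 1962.
\bibitem[D\'esir et al.(2022)]{DGZ} A. D\'esir, V. Goyal, J. Zhang. Capacitated assortment optimization: Hardness and approximation. \emph{Operations Research} 70, 2022.
\bibitem[Fernandez de la Vega and Kenyon-Mathieu(2007)]{FK} W. Fernandez de la Vega, C. Kenyon-Mathieu. Linear programming relaxations of maxcut. \emph{SODA}, 2007.
\bibitem[Good(1953)]{Good} I. J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40, 1953.
\bibitem[Grigoriev(2001)]{Gri} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Computational Complexity} 10, 2001.
\bibitem[Hanson and Martin(1996)]{HM} W. Hanson, K. Martin. Optimizing multinomial logit profit functions. \emph{Management Science} 42, 1996.
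\bibitem[He et al.(2025)]{HLT} T. He, S. Liu, M. Tawarmalani. Convexification techniques for fractional programs. \emph{Mathematical Programming} 213, 2025.
\bibitem[Kelly(1979)]{Kelly} F. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem[Langberg and Schulman(2010)]{LS} M. Langberg, L. Schulman. Universal $\varepsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[Li et al.(2019)]{LWMK} H. Li, S. Webster, N. Mason, K. Kempf. Product-line pricing under discrete mixed multinomial logit demand. \emph{Manufacturing \& Service Operations Management} 21, 2019.
\bibitem[Marandi and Lurkin(2023)]{ML} A. Marandi, V. Lurkin. An exact algorithm for the static pricing problem under discrete mixed logit demand. \emph{EURO Journal on Computational Optimization} 11, 2023.
\bibitem[Mittal and Schulz(2013)]{MS} S. Mittal, A. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. \emph{Operations Research} 61, 2013.
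\bibitem[Pham and Mai(2026)]{PM} H. G. Pham, T. Mai. Constrained pricing under finite mixtures of logit. arXiv:2602.08119, 2026.
\bibitem[Sherali and Adams(1990)]{SA} H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics} 3, 1990.
\bibitem[van de Geer and den Boer(2022)]{GB} R. van de Geer, A. den Boer. Price optimization under the finite-mixture logit model. \emph{Management Science} 68, 2022.
\bibitem[Zhu et al.(2026)]{ZHT} H. Zhu, T. He, M. Tawarmalani. Optimal pricing under logit-based choice model. arXiv:2611.37009, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:kappa}}
Fix $\xi$, and let $P_{co}=A_{co}\xi_o/(A\xi)_c$. Each row of $P$ sums to one, so $\kappa\ge1$. Among the rows of $P$, choose a basis of the row space with maximum volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Thus $\max_cP_{co}$ is at most the sum of the basis entries in column $o$. Summing over $o$ proves (a).

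Row scaling does not change $P$. For $B\ge0$, the sum defining $\kappa(AB)$ at $\xi$ is at most the sum defining $\kappa(A)$ at $B\xi$, since a maximum of sums is at most the sum of the maxima. This proves (b).

In (c), numerators grow by a factor of at most $\gamma$ and denominators do not fall. In (d), for rows, bound the maximum by the sum of the maxima over the blocks. For columns, delete the other blocks from the denominator of each nonzero term. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
In this section $\kappa$ means $\kappa(g)$. The functional $\pE'$ is feasible at level $2t$, and $q$ is the law of one random purchase under it. For $o\in I$, define
\[
w_o=\sum_c\mu_c\frac{u_{co}}{s_c},\qquad\varphi_{co}=\frac{u_{co}}{s_cw_o},\qquad\Phi_o=\max_c\varphi_{co}.
\]
Since $\hat q_o=\xi_ow_o$, we have
\begin{equation}\label{eq:phi}
\sum_c\mu_c\varphi_{co}=1,\qquad\sum_c\mu_c\varphi_{co}^2\le\Phi_o,\qquad
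\hat q_o\varphi_{co}=\frac{u_{co}\xi_o}{s_c},\qquad\sum_{o\in I}\hat q_o\varphi_{co}=1 .
\end{equation}
We will bound the three errors
\[
A_c=\sum_{o\in I}u_{co}\Bigl|y_{co}-\frac{\xi_o}{s_c}\Bigr|,\qquad
B_c=\sum_{o\in J}u_{co}\Bigl(y_{co}-\frac{\bar\lambda_o}{s_c}\Bigr)^+,\qquad
\Gamma_c=\sum_{o\in J:\ u_{co}>\delta u_{c*}}\frac{u_{co}\xi_o}{s_c}.
\]

\begin{lemma}\label{lem:inv}
Step~3 can be carried out in polynomial time. Moreover, $\|q-\hat q\|_1\le4\delta$ and $\sum_{o\in I}q_o\Phi_o\le8\kappa$.
\end{lemma}
\begin{proof}
Start from $\xi_o=(1-\delta)q_o\min_c(u_{c*}/u_{co})$ for $o\in J$, which satisfies the upper bounds in \eqref{eq:inv}. While some option violates its lower bound, multiply its weight by $1+\delta$. Its share rises by at most this factor and the other shares fall, so the upper bounds persist.

Hence $\hat q_*\ge\delta$ throughout, and some segment has $s_c\le u_{c*}/\delta$. This gives $\xi_o\le\max_cu_{c*}/(\delta u_{co})$, so there are polynomially many updates.

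By \eqref{eq:inv}, $\|q-\hat q\|_1\le4\delta$ and $q\le2\hat q$. Finally, \eqref{eq:phi}, \eqref{eq:u} and Proposition~\ref{prop:kappa}(b,c) give $\sum_o\hat q_o\Phi_o\le\kappa(u)\le4\kappa$.
\end{proof}

Let $o_1,\dots,o_t$ be fresh random purchases under $\pE'$. Define
\[
\Delta=\sum_{G\in\{J,I\}}\sum_c\mu_c\,\E\Bigl|\frac1t\sum_{i:\,o_i\in G}\varphi_{co_i}-\sum_{o\in G}q_o\varphi_{co}\Bigr|,
\]
where the expectation is over the fresh purchases only. Thus $\Delta$ depends on the outcomes of Steps~1 and~2.

\begin{lemma}\label{lem:conc}
$\E\Delta=O(\kappa/L^3)$.
\end{lemma}
\begin{proof}
Fix $G$ and the outcome of Step~1. The functions $\varphi_{c\cdot}$ depend on Step~2, so we approximate them within a small family that does not.

Let $h=L^6$. Draw $c_1,\dots,c_h$ from $\mu$, independently of each other and of everything else. Put $\bar\varphi_o=h^{-1}\sum_l\varphi_{c_lo}$ and $\psi(o)=\varphi_{c_1o}/\bar\varphi_o$. By symmetry in the $c_l$ and by \eqref{eq:phi}, averaging over these segments gives
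\[
\E|\varphi_{c_1o}-\psi(o)|=\E|\bar\varphi_o-1|\le\sqrt{\Phi_o/h}.
\]
Each fresh purchase has law $q$. By Lemma~\ref{lem:inv}, replacing $\varphi_{c_1\cdot}$ by $\psi$ therefore changes the term of $\Delta$ for $G$ by at most $2\sqrt{8\kappa/h}$.

The function $\psi\mathbf 1_G$ belongs to the family
\[
f_\sigma(o)=\mathbf 1_G(o)\,\frac{h\,\sigma_1u_{c_1o}}{\sum_l\sigma_lu_{c_lo}}\in[0,h],\qquad\sigma\in\mathbb R^h_{++}.
\]
Let $P_2$ and $P_3$ be the empirical distributions of the purchases in Step~2 and of the fresh purchases. Put $Y=\sup_\sigma|P_2f_\sigma-P_3f_\sigma|$. Since $q$ is the conditional mean of $P_3$ given Step~2,
\[
\E|(P_3-q)(\psi\mathbf 1_G)|\le2\,\E Y .
\]

We use two standard facts \citep[see][]{BBL}. Homogeneous halfspaces in $\mathbb R^h$ cut out at most $(2t+1)^h$ subsets of $2t$ points. For $Q$ vectors $a\in[-1,1]^t$ and independent uniform signs $\epsilon_i$, we have $\E\max_a|t^{-1}\sum_i\epsilon_ia_i|\le\sqrt{2\ln(2Q)/t}$.

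Write $f_\sigma=\int_0^h\mathbf 1\{f_\sigma>z\}\,dz$. Each level set is the intersection of $G$ with a homogeneous halfspace in the vector $(u_{c_lo})_l$. By exchangeability, we may swap the $i$th purchases of the two samples independently for each $i$, which introduces random signs. Hence
\[
\E Y\le h\sqrt{2\ln\bigl(2(2t+1)^h\bigr)/t}=O(L^{-3}).\qedhere
\]
\end{proof}

The next two lemmas hold for each outcome of Steps~1 and~2.

\begin{lemma}\label{lem:scale}
$\sum_c\mu_cB_c\le L^2\Delta+e^{-L}$.
\end{lemma}
\begin{proof}
Define the polynomials $H_c=\sum_{o\in I}u_{co}\lambda_o/s_c$ and $\bar\pi_o=\sum_a\mu_a\pi_{ao}$. Under $\pE'$ we have $\pi_{ao}H_a=u_{ao}\lambda_o/s_a$, and so $w_o\lambda_o=\sum_a\mu_a\pi_{ao}H_a$. By \eqref{eq:phi} and \eqref{eq:inv},
\begin{align}
1-H_c&=\sum_{o\in J}\varphi_{co}(\hat q_o-w_o\lambda_o)\le(1-\delta)\sum_{o\in J}\varphi_{co}(q_o-w_o\lambda_o)\notag\\
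&=(1-\delta)\sum_{o\in J}\varphi_{co}\Bigl[(q_o-\bar\pi_o)+\sum_a\mu_a\pi_{ao}(1-H_a)\Bigr].\label{eq:rec}
\end{align}
The inequality holds coefficientwise.

Let $J_c=\{o\in J:y_{co}>\bar\lambda_o/s_c\}$. For $1\le l\le L^3$, define
\[
F^1_c=\sum_{o\in J_c}\pi_{co},\qquad
F^{l+1}_a=\sum_{o\in J}\pi_{ao}\sum_c\mu_c\varphi_{co}F^l_c .
\]
Under $\pE'$, both $F^l_c$ and $1-F^l_c$ equal polynomials with nonnegative coefficients and degree at most $l$ in each group of variables. This follows by induction from
\[
1-F^{l+1}_a=\pi_{a*}+\sum_{o\in J}\pi_{ao}\sum_c\mu_c\varphi_{co}(1-F_c^l).
\]
Put $V_l=\sum_c\mu_c\pE'[F^l_c(1-H_c)]$. Then $V_1=\sum_c\mu_cB_c$, and every $V_l\le1$.

Because the $\bar\pi_o$ sum to one,
\[
\pE'\Bigl[F^l_c\sum_{o\in J}\varphi_{co}(q_o-\bar\pi_o)\Bigr]
=\sum_{o_1,\dots,o_t}\pE'\Bigl[F^l_c\prod_i\bar\pi_{o_i}\Bigr]
\Bigl(\sum_{o\in J}q_o\varphi_{co}-\frac1t\sum_{i:\,o_i\in J}\varphi_{co_i}\Bigr).
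\]
All degrees here are below $2t$. The first factor on the right lies between $0$ and $\pE'[\prod_i\bar\pi_{o_i}]$, the probability of the random purchases $o_1,\dots,o_t$. Thus the $\mu$-average of the left side is at most $\Delta$.

Multiply \eqref{eq:rec} by $\mu_cF^l_c$, sum over $c$, and apply $\pE'$. This gives $V_l\le\Delta+(1-\delta)V_{l+1}$. After $L^3$ iterations, $V_1\le\Delta/\delta+(1-\delta)^{L^3}$.
\end{proof}

\begin{lemma}\label{lem:match}
$\sum_c\mu_cA_c=O(\kappa/L+L\Delta)$.
\end{lemma}
\begin{proof}
Let $h=L^4$ and $T=L^{21}$, so that $hT=t$. Draw segments $c_1,\dots,c_h$ independently from $\mu$. Then draw $T$ purchases for each of them, all jointly under $\pE'$. Put $\bar\varphi_o=h^{-1}\sum_l\varphi_{c_lo}$.

Form a directed multigraph on $[h]$, with loops allowed. Each purchase $o$ of vertex $i$ becomes an arc with tail $i$ and label $o$. Its head is $l$ with probability $\varphi_{c_lo}/(h\bar\varphi_o)$, independently across arcs. Let $Z_{il}$ count the arcs from $i$ to $l$, and let $\bar Z_{il}$ be its mean given the segments and purchases. The conditional variance of $Z_{il}$ is at most $\bar Z_{il}$, so
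\begin{equation}\label{eq:heads}
\frac1t\sum_{i,l}\E|Z_{il}-\bar Z_{il}|\le\sqrt{h/T}\le L^{-2}.
\end{equation}
Replacing the head probabilities of an arc by $\varphi_{c_lo}/h$ changes them by $|1-\bar\varphi_o|$ in total. A purchase $o$ of vertex $i$ has law $q$, and $(c_i,o)$ is independent of the other segments. Therefore \eqref{eq:phi} and Lemma~\ref{lem:inv} give
\begin{equation}\label{eq:norm}
\E|1-\bar\varphi_o|+\E\frac{\varphi_{c_io}}h\le\sum_oq_o\Bigl(\sqrt{\frac{\Phi_o}h}+\frac{2\Phi_o}h\Bigr)=O(\kappa/L^2).
\end{equation}

\emph{(a) The orientation is uniform.} Fix the segments, and list the arcs in uniformly random order. By \eqref{eq:law}, a list in which every vertex has out-degree $T$ has probability proportional to
\[
\pE'\Bigl[\prod_i\rho_{c_i}^T\prod_{\text{arcs }(i,l,o)}\lambda_o\Bigr]\prod_{\text{arcs }(i,l,o)}\frac{\varphi_{c_io}\varphi_{c_lo}w_o}{\bar\varphi_o}.
\]
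Here we used $u_{c_io}=s_{c_i}w_o\varphi_{c_io}$ and dropped the constant $\prod_is_{c_i}^T$. The expression does not depend on the directions of the arcs. Given the undirected labeled list, all orientations with out-degrees $T$ are thus equally likely.

Let $f(c,o)$ be the sign of $u_{co}y_{co}-q_o\varphi_{co}$. Given also the counts $Z$, each edge between distinct $i$ and $l$ points to $l$ with probability $Z_{il}/(Z_{il}+Z_{li})$. The sum of $f(c_{\rm tail},o)-f(c_{\rm head},o)$ over these edges therefore has conditional mean at most $2|Z_{il}-Z_{li}|$.

For a single arc, $f(c_{\rm tail},o)$ has mean $\sum_{c,o}\mu_cu_{co}y_{co}f(c,o)$. By \eqref{eq:norm}, the mean of $f(c_{\rm head},o)$ is within $O(\kappa/L^2)$ of $\sum_{c,o}\mu_cq_o\varphi_{co}f(c,o)$. Using \eqref{eq:phi} and $\|q-\hat q\|_1\le4\delta$, we obtain
\begin{equation}\label{eq:net}
\sum_c\mu_cA_c\le\frac2t\,\E\sum_{i<l}|Z_{il}-Z_{li}|+O(\kappa/L^2).
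\end{equation}
It remains to bound the total net flow on the right.

\emph{(b) The graph is nearly balanced.} Let $\beta=t^{-1}\sum_l|\sum_iZ_{il}-T|$, and let $o_i$ be the first purchase of vertex $i$. By \eqref{eq:heads}, \eqref{eq:norm}, the triangle inequality and symmetry,
\[
\E\beta\le\E\Bigl|\frac1{h-1}\sum_{i<h}\varphi_{c_ho_i}-1\Bigr|+O(\kappa/L^2).
\]
Here $o_1,\dots,o_{h-1}$ are random purchases independent of $c_h$. We may view them as a random subsample of $t$ such purchases. Their average differs in mean from the full average by at most $\sqrt{8\kappa/(h-1)}$, since $\E\varphi_{c_ho_1}^2\le8\kappa$. The full average differs in mean from $\sum_oq_o\varphi_{c_ho}$ by at most $\Delta$. By \eqref{eq:phi}, this last sum differs in mean from $1$ by at most $\|q-\hat q\|_1$. Hence $\E\beta\le\Delta+O(\kappa/L^2)$.

\emph{(c) Large net flows form no cycle.} Let $\zeta=L^{15}$, and call $(i,l)$ \emph{heavy} if $Z_{il}-Z_{li}\ge2\zeta$. Pairs that are heavy in neither direction carry total net flow at most $h^2\zeta=t/L^2$.

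By (a), given the undirected list, a feasible count matrix has probability proportional to $\prod_{i<l}\binom{Z_{il}+Z_{li}}{Z_{il}}$. Suppose that its heavy pairs contain a directed cycle. Reversing $\zeta$ arcs for each pair on the cycle preserves the out-degrees. It multiplies each affected binomial coefficient by
\[
\prod_{k=0}^{\zeta-1}\frac{Z_{il}-k}{Z_{li}+\zeta-k}\ge\Bigl(1+\frac\zeta T\Bigr)^{\zeta}\ge e^{L^9/2}.
\]
Such a matrix therefore has probability at most $e^{-L^9/2}$. There are at most $(T+1)^{L^8}$ matrices, so a heavy cycle occurs with probability at most $1/L$.

\emph{(d) An acyclic net flow is small.} If there is no heavy cycle, order the vertices so that all heavy pairs point forward. Split the order into $L$ consecutive blocks of size $h/L$. No heavy pair enters an initial segment of the order, so the heavy net flow leaving it is at most $t\beta+t/L^2$. The heavy net flow between blocks is thus at most $Lt(\beta+L^{-2})$.

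The head probabilities of an arc with label $o$ put mass at most $\Phi_o/L+|1-\bar\varphi_o|$ on any set of $h/L$ vertices. Whatever the blocks are, the number of arcs inside them is consequently at most
\[
\sum_{i,l}|Z_{il}-\bar Z_{il}|+\sum_{\text{arcs}}\bigl(\Phi_o/L+|1-\bar\varphi_o|\bigr).
\]
This has mean $O(t\kappa/L)$ by \eqref{eq:heads}, \eqref{eq:norm} and Lemma~\ref{lem:inv}. The total net flow never exceeds $t$. Combining these bounds with (b) and (c), its mean is $O(t\kappa/L+tL\Delta)$. Now apply \eqref{eq:net}.
\end{proof}

\begin{lemma}\label{lem:small}
$\E\sum_c\mu_c\Gamma_c=O(\kappa/L)$.
\end{lemma}
\begin{proof}
Fix $c$. Consider the $t$ purchases of Step~1 and one further random purchase, with $o$ denoting the latter. If $o\in J$ and $u_{co}>\delta u_{c*}$, then $o$ occurs only once in this list. It also carries at least a fraction $\delta/2$ of the total $u_c$-weight of the distinct options in the list. At most $2/\delta$ positions have both properties. By exchangeability, the event has probability at most $2/(\delta t)$.

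Given Step~1, the law of $o$ is the mean of $q$ over Step~2. Use \eqref{eq:phi}, the bound $\hat q\le q$ on $J$, and the Cauchy--Schwarz inequality to get
\[
\E\sum_c\mu_c\Gamma_c\le\Bigl(\E\sum_{c,o}\mu_cq_o\varphi_{co}^2\Bigr)^{1/2}\Bigl(\frac2{\delta t}\Bigr)^{1/2}\le\Bigl(\frac{16\kappa}{\delta t}\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix the outcomes of Steps~1 and~2, and fix $c$. Write $\|a\|=\sum_{o\in I}u_{co}|a_o|$. Let $\xi'=\min\{\xi,\bar\lambda\}$ coordinatewise. Then $\|\xi'/s_c-y_c\|\le A_c+B_c$.

The leftover probability of product $j$ is $\eta_j=1-\sum_\ell\xi'_{(j,\ell)}\ge0$. Since $\sum_\ell y_{c,(j,\ell)}=y_{c*}$,
\[
\frac{\eta_j}{s_c}\le\Bigl|\frac1{s_c}-y_{c*}\Bigr|+\sum_\ell\Bigl|y_{c,(j,\ell)}-\frac{\xi'_{(j,\ell)}}{s_c}\Bigr|.
\]
By \eqref{eq:u}, it follows that $\sum_ju_{c\bar\jmath}\eta_j/s_c\le3A_c+(A_c+B_c)$. The marginals $z=\E\lambda(X)$ of Step~4 therefore satisfy
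\begin{equation}\label{eq:z}
\|z/s_c-y_c\|\le5(A_c+B_c).
\end{equation}
Next, $D_c(X)=\|\lambda(X)\|$ and $\|y_c\|=1$, so
\begin{equation}\label{eq:X}
\Bigl\|\E\frac{\lambda(X)}{D_c(X)}-\frac z{s_c}\Bigr\|\le\E\Bigl|1-\frac{D_c(X)}{s_c}\Bigr|
\le5(A_c+B_c)+\frac{\E\bigl|D_c(X)-\|z\|\bigr|}{s_c}.
\end{equation}
Split the last term according to the size of the options. Those in $J$ with $u_{co}>\delta u_{c*}$ contribute at most
\[
2\bigl(\Gamma_c+\|z-\xi\|/s_c\bigr)\le2\Gamma_c+12(A_c+B_c).
\]
By independence across products, the attraction of the other options has variance at most $\delta u_{c*}\|z\|$. This is at most $4\delta s_c^2$, because $\|z\|\le s_c+3u_{c*}$ and $u_{c*}\le s_c$. Together, \eqref{eq:z} and \eqref{eq:X} give
\[
\Bigl\|\E\frac{\lambda(X)}{D_c(X)}-y_c\Bigr\|\le22(A_c+B_c)+2\Gamma_c+\frac2L .
\]

The left side equals the corresponding $u$-weighted distance over all of $O_0$. Indeed, $0$ and the options in $S_1$ have the same coordinates as $*$, while the other options of the fixed products have zero coordinates in both vectors.

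Finally, average over $c$ and over Steps~1 and~2. The mean of $\pE'[\lambda_o\rho_c]$ is $W_{c,o}$. The triangle inequality, Lemmas~\ref{lem:conc}--\ref{lem:small} and $g\le4u$ give the bound $O(\kappa/L)=O(\kappa\tau^{-1/25})$. The running time follows from \eqref{eq:law} and Lemma~\ref{lem:inv}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:hull} and~\ref{thm:profit}}
For Theorem~\ref{thm:hull}, apply Proposition~\ref{prop:main} with $e=0$. Then $g\ge v$, and $\kappa(g)\le\kappa$ by Proposition~\ref{prop:kappa}(b). \qed

\medskip
For Theorem~\ref{thm:profit}, suppose that numbers $M_c>0$ satisfy $r_ov_{co}\le M_cg_{co}$ for all $o\in O$. Taking $\mu_c$ proportional to $\omega_cM_c$ in Proposition~\ref{prop:main} gives
\begin{equation}\label{eq:M}
U_\tau-\E\,\Pi(X)=O\bigl(\kappa(g)\tau^{-1/25}\bigr)\sum_c\omega_cM_c .
\end{equation}
We make two choices of $e$, run the algorithm with each, and keep the better prices.

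\emph{The bound in $m$.} Let $M_c$ be the optimal profit of segment $c$ alone, which is the value of a single-ratio LP \citep[Theorem~1]{ZHT}. Put
\[
e_{cj}=\max_\ell\,\bigl(r_{(j,\ell)}/M_c-1\bigr)^+v_{c,(j,\ell)} .
\]
Every price vector satisfies $\sum_{o\in O}(r_o/M_c-1)v_{co}\lambda_o\le1$. Select a maximizing option for each product with $e_{cj}>0$, and the top option for the others. This shows that $\sum_je_{cj}\le\Dmin_c$.

By construction, $r_ov_{co}\le M_cg_{co}$. Also $\kappa(g)\le m$, and $\omega_cM_c\le\Pi^*$ because margins are positive. So \eqref{eq:M} is $O(m^2\tau^{-1/25})\Pi^*$.

\emph{The bound in $\kappa$.} We use margin thresholds, as in the analysis of revenue-ordered assortments \citep{BJ}. For $0\le i<\Lambda$, let $\theta_i=2^ir_{\min}$. Let $N_i$ be the set of products with an option of margin at least $\theta_i$, and let $o(j,i)$ be the cheapest such option of $j\in N_i$. Put
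\[
V_{ci}=\sum_{j\in N_i}v_{c,o(j,i)},\qquad P_{ci}=\frac{V_{ci}}{\Dmin_c+V_{ci}},\qquad
e_{cj}=\frac{\Dmin_c}\Lambda\sum_{i:\,j\in N_i}\frac{v_{c,o(j,i)}}{V_{ci}} .
\]
Then $\sum_je_{cj}=\Dmin_c$. Selecting the options $o(j,i)$, and top options elsewhere, shows that $\theta_i\sum_c\omega_cP_{ci}\le\Pi^*$.

If $o$ is an option of $j$ with $\theta_i\le r_o<2\theta_i$, then $v_{co}\le v_{c,o(j,i)}$. Hence $v_{co}/P_{ci}\le v_{co}+\Lambda e_{cj}\le\Lambda g_{co}$. We may therefore take $M_c=2\Lambda\sum_i\theta_iP_{ci}$, which gives $\sum_c\omega_cM_c\le2\Lambda^2\Pi^*$.

Each column of $g$ is a nonnegative combination of columns from $\Lambda+1$ row-scaled copies of $v$. By Proposition~\ref{prop:kappa}(b,d), $\kappa(g)\le(\Lambda+1)\kappa$. So \eqref{eq:M} is $O(\kappa\Lambda^3\tau^{-1/25})\Pi^*$.

The last assertions of the theorem follow from $\E\,\Pi(X)\le\Pi^*\le U_\tau$. \qed

\section{Proof of Theorem~\ref{thm:gap}}
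All costs are zero, and each product has prices $1$ and $1/\theta$. Let $\alpha_1=1$ and $\alpha_2=\theta^2$. In segment $c$, each product has attraction $\alpha_c/n$ at the high price and $\alpha_c/n+(1+\alpha_c)/\theta$ at the low price. These values arise from logit utilities with positive price sensitivities. We use weights $2\theta$ and $1$, since normalizing them does not affect the ratio. If $s$ is the number of low prices, then
\[
D_c=(1+\alpha_c)(\theta+s)/\theta .
\]
When $s=0$, the two segments yield at most $1/(2\theta)$ and $\theta$. When $s\ge1$, they yield at most $3/2$ and $1+\theta$. Hence $\Pi^*\le1+4\theta$.

Let $k=\tau+1\le\theta n$. We use the functional of \citet{Gri}. For real $\sigma$, let $\mathcal G_\sigma$ give each price pattern on $k$ products with $i$ low prices the mass
\[
(\sigma)_i\,(n-\sigma)_{k-i}/(n)_k ,
\]
where $(\cdot)_i$ is the falling factorial. For $\sigma\in\{0,\dots,n\}$, these are the marginals of the uniform distribution on $\{s=\sigma\}$. Thus $\mathcal G_\sigma[(s-\sigma)f]=0$ whenever $\deg f<k$. The left side is a polynomial in $\sigma$ of degree at most $k$, so the identity also holds at $\sigma=-\theta$.

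At $\sigma=-\theta$, the mass has sign $(-1)^i$. Let $\mathcal G^1$ keep the absolute masses with $i$ even, and let $\mathcal G^2$ keep those with $i$ odd. Both are nonnegative and symmetric in the products, so their marginals agree on overlapping sets. Moreover, $\mathcal G^1[(\theta+s)f]=\mathcal G^2[(\theta+s)f]$ for $\deg f\le\tau$. With $Z=\mathcal G^1[\theta+s]$, the assignment
\[
\pE[\rho_cf]=\frac{\theta\,\mathcal G^c[f]}{(1+\alpha_c)Z},\qquad\pE[f]=\frac{\mathcal G^c[(\theta+s)f]}Z
\]
is therefore feasible at level $\tau$ of the price-coordination hierarchy.

Let $\nu_i$ be the total absolute mass of the patterns with $i$ low prices on a fixed set of $k$ products. Let $\gamma=k/(n-k)\le4\theta/3$. Then
\[
\frac{\nu_{i+1}}{\nu_i}=\frac{\theta+i}{i+1}\cdot\frac{k-i}{n+\theta-k+i+1},
\]
so $\nu_i\le\theta\gamma^i\nu_0$ for $i\ge1$. It follows that
\[
Z\ge\theta\nu_0,\qquad\mathcal G^1[s]=\frac nk\sum_{i\text{ even}}i\nu_i=O(\theta^2)\nu_0,\qquad\mathcal G^2[1]=O(\theta^2)\nu_0 .
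\]
The high-price sales to segment 1 contribute $\theta\,\mathcal G^1[1-s/n]/Z=1-O(\theta)$ to the weighted objective. The low-price sales to segment 2 contribute at least $\mathcal G^2[s]/Z=1-O(\theta^2)$. Hence $R^*_\tau\ge2-O(\theta)$, which proves the theorem. \qed

\end{document}
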